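# HOW FAR TO LOOK AHEAD WHEN ESTIMATING MIXTURE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

The mixture complexity estimator of James, Priebe and Marchette adds normal components until one more improves the Kullback–Leibler fit to a kernel estimator by less than a threshold. This article asks how many further components must be tried before it is safe to stop. For univariate data the answer is of order $\ln^2 n$. If the range of the sample is at most a fixed power of $n$ times the bandwidth and the threshold is at least $1/n$, trying $C\ln^2 n$ further components brings the penalized criterion within a factor $n^{o(1)}$ of its global minimum. For mixtures of $k=n^\kappa$ normals, $0<\kappa<1$, with parameters in a polynomial range and thresholds slightly above $(\ln n)/n$, the worst-case squared Hellinger risk for the smoothed density is then $(k/n)^{1+o(1)}$, which is the minimax exponent. If only $o(\ln^2 n)$ further components are tried, it is $(k/n)^{1/2+o(1)}$.

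*AMS subject classifications.* Primary 62G07; secondary 62G05, 41A30.

*Key words and phrases.* Finite mixture model, number of components, forward selection, heat equation.

**1. Introduction.** Let $\phi_\sigma$ be the centered normal density with standard deviation $\sigma$, and let $\mathscr F_m$ be the family of mixtures of at most $m$ univariate normals. For a sample $X_1,\dots,X_n$ with kernel estimator $\tilde f_h=n^{-1}\sum_i\phi_h(\cdot-X_i)$, put

$$K_m=\inf_{f\in\mathscr F_m}\mathrm{KL}(\tilde f_h,\phi_h*f).$$

James, Priebe and Marchette (2001) estimate the number of components by the first $m$ for which $K_m-K_{m+1}$ is below a threshold. Such a rule can be misled if the sequence $K_m$ levels off and later falls again. How long can such a plateau be, and how much can lie beyond it?

We show that, for every sample whose range is at most a fixed power of $n$ times $h$,

$$K_m-K_{m+r}\ \ge\ n^{-o(1)}\,\frac{K_m-K_k}{k}-n^{-2}\qquad\text{for all } m<k,$$

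as soon as $r\ge C\ln^2n$. The number $r$ depends on neither $m$ nor $k$. We also show that the order $\ln^2n$ cannot be reduced. For example, take $h=n^{-1/5}$, the threshold $(\ln^2n)/n$, and mixtures of at most $n^{1/5}$ normals with means and standard deviations bounded by one. The worst-case squared Hellinger risk for the smoothed density is $n^{-2/5+o(1)}$ for the one-step rule and for every rule that looks $o(\ln^2n)$ steps ahead. It is $n^{-4/5+o(1)}$ with $C\ln^2n$ steps.

Rules that stop at the first small gain are common; see also McLachlan (1987) and Woo and Sriram (2006), and Nguyen, Fryer and McLachlan (2021) for tests against several more components. Their usual justification is Lemma 3 of Leroux (1992), by which the population distances decrease strictly until they vanish. The greedy analysis of Li and Barron (2000) gives, under bounded likelihood ratios, a gain that is quadratic in the remaining distance. The sharper theory of Maugis and Michel (2011) and Gassiat and van Handel (2013) concerns global minimization of a penalized criterion, and the minimax results of Gassiat and Naulet (2026) concern a spectral estimator for separated location mixtures. Blanchard, Hoffmann and Reiß (2018) study the price of sequential stopping in linear inverse problems. We know of no published determination of the look-ahead that normal mixtures require.

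Our lower bound needs a quantitative form of identifiability with unequal variances, no separation and a growing number of components. The lower bounds of Ma, Wu and Yang (2024) are for location mixtures, and the inequalities of Moitra and Valiant (2010) and Nguyen, Le, Rinaldo and Ho (2026) are for a fixed number of components. Like the last two papers and the preprint *Sharp Gaussian approximation on the line* (2026), we count zeros under the heat flow. The squared logarithm arises as in Newman (1964), from logarithmically many scales with a logarithmic cost at each.

Section 2 fixes notation and recalls three classical inequalities. Section 3 defines the look-ahead rule. The two theorems are in Section 4, and Section 5 constructs the example behind the lower bound.

**2. Preliminaries.** Write $\phi=\phi_1$ and

$$\mathrm{KL}(g,f)=\int g\ln(g/f),\qquad H^2(g,f)=\int(\sqrt g-\sqrt f)^2,$$

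so that $\|g-f\|_1\le2H(g,f)$. Throughout, $n$ is large, $L=\ln n$, and $Z,Z'$ are independent standard normal variables. Positive constants $c,C$ may change from line to line and depend only on the fixed exponents in the statement at hand. A quantity is *negligible* if it is uniformly $O(n^{-A})$ for every $A$.

The first two facts below are in Borwein and Erdélyi (1995). They are the inequalities of Bernstein and Nikolskii, and the complex form of Boole's inequality.

(P1) If $P$ is a polynomial of degree $d$ and $S=\max_{[-2,2]}|P|$, then $|P(z)|\le Se^{d|z|}$ for complex $z$, and $S^2\le(d+1)^2\int_{-2}^2|P|^2$.

(P2) If $P$ is a complex polynomial of degree $d$, the set of real $x$ with $|P'(x)/P(x)|>y$ has measure at most $Cd/y$.

(P3) If $E(t)=\sum_{j\le M}b_je^{\lambda_jt}$ is not identically zero and $|\lambda_j|\le4M$, then $\int_0^1|E'/E|^{3/4}\le CM^{3/4}$.

To obtain (P3), recall Turán's lemma [Nazarov (1994)]: for complex $b_j,\lambda_j$ and intervals $J\subset I$,

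$$\max_I|E|\le e^{|I|\max|\lambda_j|}(C|I|/|J|)^M\max_J|E|.$$

Used on each complex line through zero, it gives $|E(t)|\le e^{CM}|E(t_0)|$ for $|t-t_0|\le8$, where $t_0$ maximizes $|E|$ on the unit disc. Jensen's formula and Landau's lemma [Titchmarsh (1986), Section 3.9] turn such a bound into $E'/E=P'/P+O(M)$ on $|t-t_0|\le2$, with $P$ a polynomial of degree $O(M)$. Now apply (P2).

**3. Estimation procedure.** For a threshold $a>0$ and a look-ahead $r\in\{1,2,\dots,\infty\}$, define

$$\hat m=\min\{m\colon K_m\le K_{m+j}+ja\ \text{ for all integers } 1\le j\le r\}.\tag{1}$$

Let $\hat g\in\mathscr F_{\hat m}$ be any measurable choice with $\mathrm{KL}(\tilde f_h,\phi_h*\hat g)\le K_{\hat m}+1/n$. The case $r=1$ is equation (3) of James, Priebe and Marchette (2001), with a threshold that does not vary with $m$. The case $r=\infty$ gives the smallest global minimizer $m^*$ of

$$J_m=K_m+ma.$$

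Since $m^*$ satisfies the condition in (1), we have $\hat m\le m^*$ for every $r$.

The procedure is equivariant under changes of location and scale, so all proofs take $h=1$ and write $p=\tilde f_1$. Let $\mathscr G_m$ consist of the members of $\mathscr F_m$ whose standard deviations are all at least one. By continuity, $K_m=\inf_{f\in\mathscr G_m}\mathrm{KL}(p,f)$. For positive functions of any mass, put

$$\Lambda(f)=\int p\ln f-\int f.$$

Normalizing $f$ cannot decrease $\Lambda(f)$. Hence the supremum $\Lambda_m$ of $\Lambda$ over positive multiples of members of $\mathscr G_m$ satisfies $\Lambda_k-\Lambda_m=K_m-K_k$.

**4. Main results.** The first result is deterministic.

THEOREM 1. *Let $m<k$ and $\Delta=K_m-K_k$.*

(i) *For every sample and bandwidth, $K_m-K_{m+1}\ge(\Delta-1+e^{-\Delta})/k$.*

(ii) *For each $B\ge1$ there are constants $C_B$ and $n_B$ such that, if $n\ge n_B$, the range of the sample is at most $n^Bh$, and $r\ge C_B\ln^2n$ is an integer, then*

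$$K_m-K_{m+r}\ \ge\ e^{-C_B\sqrt{\ln n}}\,\frac{\Delta}{k}-n^{-2}.$$

PROOF. (i) Let $f\in\mathscr G_m$, $g=\sum_{j\le k}\pi_j\psi_j\in\mathscr G_k$ and $\lambda\ge0$. Subadditivity of $\ln(1+x)$ and convexity of $\ln(1+\lambda e^x)$ give

$$\begin{aligned}k\{\Lambda_{m+1}-\Lambda(f)\}&\ge\sum_j\{\Lambda(f+\lambda\pi_j\psi_j)-\Lambda(f)\}\\&\ge\int p\ln(1+\lambda g/f)-\lambda\ \ge\ \ln\{1+\lambda e^{\Lambda(g)-\Lambda(f)}\}-\lambda.\end{aligned}$$

Let $f$ and $g$ approach optimality and take $\lambda=1-e^{-\Delta}$.

(ii) We move from an $m$-component fit toward a $k$-component fit on one interval at a time. Lemma 1 below shows that these local moves together recover a fraction of the full gain, and Lemma 2 that each costs $O(L^2)$ components.

Translate so that $|X_i|\le n^B$, and put $R=2n^B$. Given $f_0\in\mathscr G_m$ and $g\in\mathscr G_k$, set $f=(1-n^{-3})f_0+n^{-3}\phi_R$. Then $f\in\mathscr G_{m+1}$ and $\Lambda(f)\ge\Lambda(f_0)-2n^{-3}$, and $n^{-3}\phi_R\ge n^{-B-4}$ on $[-R,R]$. Write $f=\phi*F$ and $g=\phi*G$, where $F$ and $G$ are finite mixtures of possibly degenerate normal laws. The component means of $g$ cut the line into at most $k+1$ intervals $I_j$. With $\lambda$ as in Lemma 1, define

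$$\chi_j=\phi_L*1_{I_j},\qquad v_j=\phi*\{(1-\lambda\chi_j)F+\lambda\chi_jG\}.$$

If $\tilde v_j$ is as in Lemma 2, then $\tilde v_j+n^{-3}\phi_R\ge v_j$ on $[-R,R]$. Outside this interval $v_j\le1$, and $\int_{|x|>R}p\ln(n^{-3}\phi_R)$ is negligible. Hence $\Lambda(v_j)\le\Lambda_{m+r}+2n^{-3}$ when $r\ge CL^2$. Since also $\Lambda(f)\le\Lambda_{m+r}$, Lemma 1 gives

$$(k+1)\{\Lambda_{m+r}-\Lambda(f_0)+4n^{-3}\}\ge\lambda\{\Lambda(g)-\Lambda_{m+r}\}-n^{-3}.$$

Letting $f_0$ and $g$ approach optimality yields $K_m-K_{m+r}\ge\lambda\Delta/(k+2)-5n^{-3}$. □

The next two lemmas keep the notation of this proof.

LEMMA 1. *There is $\lambda\in[e^{-C\sqrt L},1/100]$, depending only on $n$ and $B$, such that*

$$\sum_j\{\Lambda(v_j)-\Lambda(f)\}\ge\lambda\{\Lambda(g)-\Lambda(f)\}-n^{-3}.$$

PROOF. Write $v_j=f+\lambda u_j$, where $u_j=\phi*\{\chi_j(G-F)\}$. Put

$$u=\sum_ju_j=g-f,\qquad\omega=\sum_j|u_j|,\qquad\bar f=f+g,$$

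and note that $\omega\le\bar f$. We first show that, for $0<\lambda\le1/100$,

$$\sum_j\ln\frac{v_j}{f}\ \ge\ \lambda\ln\frac gf+c\lambda\frac{u^2}{\bar f^2}-C\lambda^2\frac{\omega^2}{\bar f^2}.\tag{2}$$

Let $\alpha=\sum u_j^+/f$, $\beta=\sum u_j^-/f$ and $y=\alpha-\beta=u/f$. Then $\beta\le1$ and

$$\prod_j(v_j/f)\ge(1+\lambda\alpha)(1-\lambda\beta)=1+\lambda y-\lambda^2\alpha\beta.$$

The function $s(y)=\ln(1+\lambda y)-\lambda\ln(1+y)$ vanishes at zero and has derivative $\lambda(1-\lambda)y/\{(1+y)(1+\lambda y)\}$. Thus $s(y)\ge c\lambda y^2$ on $(-1,20]$, and $s(y)\ge s(20)\ge3\lambda$ for $y>20$. If $y\le20$, the left side of (2) is at least $\ln(1+\lambda y)-2\lambda^2\alpha\beta$, and $\alpha\beta\le22^2\omega^2/\bar f^2$. If $y>20$, it is at least $\ln(1+\lambda y)-2\lambda$. Both cases give (2).

Since $\int u=0$, the lemma follows from (2) once we prove

$$\int p\,\frac{\omega^2}{\bar f^2}\le e^{C\sqrt L}\int p\,\frac{u^2}{\bar f^2}+Cn^{-4}.\tag{3}$$

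Let $\delta=(1+L^2)^{-1/2}$ and $\zeta=Z+\mathrm iZ'$. The identities

$$\phi(x-y)\phi_L(y-\theta)=\phi_{1/\delta}(\theta-x)\,\phi_{\sqrt{1-\delta^2}}\big(x+\delta^2(\theta-x)-y\big)$$

and $\phi_{\sqrt{1-\delta^2}}(x)=\mathrm E\,\phi(x+\mathrm i\delta Z')$ give

$$u_j(x)=\mathrm E\big[1\{x+Z/\delta\in I_j\}\,u(x+\delta\zeta)\big].$$

Therefore $\omega(x)\le\mathrm E|u(x+\delta\zeta)|$.

Because $|u(z)|\le e^{(\operatorname{Im}z)^2/2}$, the $l$th Taylor coefficient of $u$ at a real point is at most $(e/l)^{l/2}$ in modulus. Also $\mathrm E|\zeta|^l\le l^{l/2}$ for $l\ge2$. So the Taylor polynomial of degree $\lfloor L\rfloor$ at $x$ has negligible error, both uniformly on $[x-2,x+2]$ and in mean at $x+\delta\zeta$. Applying (P1) to it, with $L\delta\le1$, we find that up to a negligible term

$$\omega(x)^2\le CL^2\int_{x-2}^{x+2}u^2.\tag{4}$$

If $w$ is the convolution of $\phi$ with a probability measure, Jensen's inequality gives $(w'/w)^2\le-\ln(2\pi w^2)$ [Jiang and Zhang (2009)]. Thus $\{-\ln(2\pi w^2)\}^{1/2}$ is 1-Lipschitz. The set $D=\{p\ge n^{-B-4}\}$ lies in $[-R,R]$, where $\bar f\ge n^{-B-4}$. Taking $w=p$ and $w=\bar f/2$ shows that, for $x\in D$, the ratio $p/\bar f^2$ varies by a factor at most $e^{C\sqrt L}$ on $[x-2,x+2]$. Multiply (4) by this ratio and integrate over $D$. As $\int_{D^c}p\le Cn^{-4}$, this proves (3). □

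The reduction by Carathéodory's theorem in the next proof follows Ghosal and van der Vaart (2001).

LEMMA 2. *For each $j$ there is a nonnegative combination $\tilde v_j$ of at most $m+CL^2$ normal densities, with standard deviations at least one, such that $|\tilde v_j-v_j|\le n^{-B-4}$ on $[-R,R]$ and $|\int\tilde v_j-\int v_j|\le n^{-B-4}$.*

PROOF. Drop the index $j$. Put $\epsilon=n^{-B-5}$ and define $b\asymp\sqrt L$ by $e^{-b^2/2}=\epsilon$. Call a law $N(\mu,w)$, $w\ge0$, *far* if

$$\operatorname{dist}(\mu,\partial I)\ge b\sqrt{w+L^2},$$

and *near* if the reverse weak inequality holds. For a far law $V$ we have $\int|\chi-1_I(\mu)|\,dV\le\mathrm P(|Z|\ge b)\le\epsilon$. So $\chi V$ may be replaced by $1_I(\mu)V$ at a cost $\epsilon$ in total variation. For a point mass, $\chi V$ is exactly a multiple of $V$.

If $N(\mu,w)$ is not far, run a Brownian motion $W$ from $\mu$. Let $T$ be the first $t\le w$ at which $N(W_t,w-t)$ is far, with $T=w$ if there is none. The strong Markov property represents $N(\mu,w)$ as the mixture of the laws $N(W_T,w-T)$. Each of these is near, by continuity, and each is also far or a point mass.

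Make these replacements in $v$. The far components of $F$ are only reweighted. Those of $G$ disappear, since their means lie outside $I$. Up to an error $2\epsilon$ in mass and in the uniform norm, the rest of $v$ is $\int\phi*V\,d\Pi(V)$, where $\Pi$ is a positive measure of mass at most two on near laws. Each density $\psi=\phi*V=\phi_\sigma(\cdot-\mu)$ occurring here has $\sigma\ge1$ and $|\mu-\theta|\le b(\sigma+L)$ for an endpoint $\theta$ of $I$.

Fix $\theta$. Cover $[-R,R]$ by $O(L)$ intervals: cut $\{|x-\theta|\le4bL\}$ into pieces of length at most $b$, and add those intervals $\theta\pm[y,2y]$, $y=2^l\cdot4bL$, $l\ge0$, that meet $[-R,R]$. Consider one of these intervals, of length $y$.

If $\sigma<y/(4b)$, the interval is of the second kind and is at distance at least $y/2>2b\sigma$ from $\mu$, so $\psi\le\epsilon$ on it. Otherwise $|\psi|\le e^{8b^2}$ on the complex disc of radius $y$ about the midpoint, and a Taylor polynomial of degree $O(L)$ approximates $\psi$ within $\epsilon$ on the interval.

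Thus, on $[-R,R]$, every such $\psi$ is within $\epsilon$ of a single space of piecewise polynomials of dimension $O(L^2)$. These densities are uniformly bounded and Lipschitz, so at a further cost $\epsilon$ we may take $\Pi$ finitely supported with the same mass. Carathéodory's theorem then reduces its support to $O(L^2)$ points while preserving its mass and the integral of the approximating piecewise polynomials. The total error is $O(\epsilon)$. □

COROLLARY 1. *For every $r$ and $k$, $K_{\hat m}-K_k\le ka+\sqrt{2ka}$. If $n$ and the sample are as in Theorem 1(ii), $C_B\ln^2n\le r\le\infty$ and $a\ge1/n$, then*

$$K_{\hat m}-K_k\le e^{C\sqrt{\ln n}}\,ka\quad\text{for every }k,\qquad J_{\hat m}\le e^{C\sqrt{\ln n}}\min_mJ_m.$$

PROOF. The bounds on $K_{\hat m}-K_k$ are trivial for $k\le\hat m$. For $k>\hat m$, the first follows from (1), Theorem 1(i) and $\Delta-1+e^{-\Delta}\ge\Delta^2/(2+\Delta)$. The second follows from (1) with $j=\lceil C_BL^2\rceil$ and Theorem 1(ii). For the last, take $k=m^*\ge\hat m$. □

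Now let the sample be drawn independently from $g_0$. Fix $0<\kappa<1$ and $B\ge\kappa$, and put $k=\lfloor n^\kappa\rfloor$. Let $\mathscr M_n$ be the set of $g_0\in\mathscr F_k$ whose component means and standard deviations are at most $n^Bh$ in absolute value, and let

$$\mathscr R_n=\sup_{g_0\in\mathscr M_n}\mathrm E\,H^2(\phi_h*g_0,\phi_h*\hat g).$$

THEOREM 2. *Let $h$, $a$ and $r$ be nonrandom sequences, with $na/\ln n\to\infty$ and $na=n^{o(1)}$.*

(i) *If $r=o(\ln^2n)$, then $\mathscr R_n=(k/n)^{1/2+o(1)}$.*

(ii) *There is $C$, depending only on $B$, such that if $r\ge C\ln^2n$, then $\mathscr R_n=(k/n)^{1+o(1)}$. No density estimator of $\phi_h*g_0$ attains a better exponent over $\mathscr M_n$.*

PROOF. Let $g=\phi*g_0\in\mathscr G_k$, so that $K_k\le\mathrm{KL}(p,g)$. Lemma 3 below, with $\psi=g$, shows that with probability at least $1-1/n$,

$$H^2(g,f)\le\mathrm{KL}(p,f)-K_k+ma/2\qquad\text{for all }m\text{ and }f\in\mathscr G_m.$$

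In particular $(m^*-k)a\le K_k-K_{m^*}\le m^*a/2$. Hence $\hat m\le m^*\le2k$ and

$$H^2(g,\phi*\hat g)\le K_{\hat m}-K_k+ka+1/n.$$

The range of the sample exceeds $n^{B+1}$ with negligible probability, and $H^2\le2$. Corollary 1 now gives both upper bounds.

For the lower bound in (ii), mix $k'=\lfloor k/L\rfloor$ unit normals, spaced $L$ apart, with unknown weights. Integrating a density estimate over the Voronoi cells of the means estimates the weights with $\ell_1$ error at most $2H$ plus a negligible term. Even when the labels are observed, the minimax $\ell_1$ risk for the weights is at least $c\sqrt{k'/n}$ [see, e.g., Han, Jiao and Weissman (2015)]. So the minimax squared Hellinger risk is at least $ck'/n$.

The lower bound in (i) is Lemma 7 of Section 5. □

The following is a smoothed form of the argument of Barron and Cover (1991).

LEMMA 3. *Let $g=\phi*g_0$ with $g_0\in\mathscr M_n$, and let $\psi$ be a finite normal mixture with $g\le2\psi$. With probability at least $1-1/n$, for all $m$ and $f\in\mathscr G_m$,*

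$$\int p\ln(f/\psi)\le2\left\{\int g\sqrt{f/\psi}-1\right\}+\frac{CmL}{n}.$$

PROOF. Put $R=n^{B+1}$ and $\epsilon=n^{-B-4}$. Normal densities with $\sigma\ge1$ are Lipschitz in $(\mu,\sigma)$ in the uniform norm. They are at most $\epsilon$ on $[-R,R]$ if $\sigma>1/\epsilon$ or $|\mu|>R+1/\epsilon$. The weight vectors have an $\epsilon$-net in $\ell_1$ of size $(3/\epsilon)^m$. So there is a set of at most $n^{Cm}$ functions containing, for each $f\in\mathscr G_m$, one that satisfies $f\le f^+\le f+C\epsilon$ on $[-R,R]$ and $f^+=1$ elsewhere. Since $g/\sqrt\psi\le\sqrt{2g}$,

$$\int g\sqrt{f^+/\psi}\le\int g\sqrt{f/\psi}+1/n.$$

Jensen's inequality for each kernel $\phi(\cdot-X_i)$ gives

$$\mathrm E\exp\left\{\frac n2\int p\ln(f^+/\psi)\right\}\le\left(\int g\sqrt{f^+/\psi}\right)^n.$$

Apply Markov's inequality, sum over $f^+$ and $m$, and use $\ln x\le x-1$. □

**5. An example: rounded normal data.** The rule will be misled by a wide normal law discretized on a grid slightly finer than the bandwidth. After smoothing, a ripple of relative size $\eta$ remains, and only narrow components can fit it. To add a narrow component without spoiling the fit, one must also remove its mass from the wide component at the same place. We prove that $o(L^2)$ components cannot do this.

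5.1. *A test function.* Fix $\nu>0$. Let $\mathscr T_M$ be the $2M$-dimensional space of real functions

$$Q(x,t)=\sum_{l\text{ odd},\ |l|<2M}c_l\,e^{\mathrm ilx-l^2\nu t},\qquad\|Q\|=\sum|c_l|.$$

They satisfy $Q_t=\nu Q_{xx}$, and $|Q|+|Q_x|\le2M\|Q\|$ for $t\ge0$. Put $Q_*=e^{-\nu t}\cos x$. A zero of order $d$ will mean a zero of multiplicity at least $d$ in $x$. Constants in this subsection are absolute.

For $Q\ne0$, let $N_Q(t)$ count the real zeros of $Q(\cdot,t)$ modulo $\pi$, with multiplicity. Then $N_Q(t)\le2M-1$. If $Q$ has zeros of even orders $d_j$ at points $(y_j,t_j)$ that are distinct modulo $\pi$, the theorem of Sturm (1836) gives

$$N_Q(t)-N_Q(t')\ge\sum_{t\le t_j<t'}d_j\qquad(t<t').\tag{5}$$

Indeed, near a zero of exact multiplicity $l$, parabolic rescaling makes $Q$ converge to a multiple of $\mathrm E(x+\mathrm iZ)^l$ at earlier times and of $\mathrm E(x+Z)^l$ at later times. Both polynomials have simple zeros. The first has $l$ real ones and the second has $l\bmod2$.

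LEMMA 4. *Let $Q\in\mathscr T_M$ with $M\nu\le1$. Every interval of length $\theta$ in $[0,1]$ contains a time $t$ such that*

$$\|Q\|\le\left(\frac{C}{M\nu\theta}\right)^{CM}\min_x\{|Q(x,t)|+|Q_x(x,t)|\}.$$

PROOF. Assume $Q\ne0$. Apply (P3) to $Q(x,\cdot)$, integrate in $x$ and use $Q_t=\nu Q_{xx}$. This gives a time $t$ in the interval at which $q=Q(\cdot,t)$ satisfies

$$\int_0^\pi|q''/q|^{3/4}\le C\theta^{-1}(M/\nu)^{3/4}.\tag{6}$$

By translation it suffices to consider $x=0$. Up to a constant factor, $q$ is a product of fewer than $2M$ factors $\sin(x-z_j)$, with $|\operatorname{Re}z_j|\le\pi/2$ and $|z_1|\le|z_2|\le\cdots$. We claim that, for a large absolute constant $A$,

$$|z_j|\ge\gamma\left(\frac{j}{2M}\right)^A\quad\text{for }j\ge2,\qquad\text{where }\gamma=c(M\nu\theta)^2.\tag{7}$$

If there is more than one factor, let $J\ge2$ minimize $|z_J|/J^A$ and put $\rho=|z_J|$. Then $\rho>0$, since (6) excludes multiple real zeros. It is enough to show $\rho\ge\gamma(J/2M)^3$. This is clear if $\rho\ge J/(AM)$, so assume that $U=J/(A\rho)$ exceeds $M$. In particular $20\rho\le1$ when $A\ge40$. Until $A$ is fixed, constants will not depend on it.

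Write $q=P_0P_1P_2$. Here $P_0=\prod_{j\le J}(x-z_j)$, the polynomial $P_1$ is the product of the $x-z_j$ with $j>J$ and $|z_j|\le40\rho$, and $P_2$ is the remaining analytic factor. For $j>J$ we have $|z_j|\ge\rho(j/J)^A$, and hence

$$\deg P_1\le CJ/A,\qquad\sum_{j>J}|z_j|^{-1}\le CU.$$

Consider $x\in[10\rho,20\rho]$. The function $\cot z-1/z$ and its derivative are bounded on $|\operatorname{Re}z|\le\pi/2+1$, and $M\le U$. Therefore

$$|P_2'/P_2|\le CU,\qquad|P_2''/P_2|\le CU^2.$$

By (P2), applied to $P_1$ and $P_1'$, the same bounds hold for $P_1$ outside a set of measure $\rho$. Finally, $|P_0'/P_0|\le J/\rho$ and

$$\operatorname{Re}\frac{P_0''}{P_0}=\sum_{\substack{i,j\le J\\i\ne j}}\operatorname{Re}\frac1{(x-z_i)(x-z_j)}\ge\frac{J^2}{1000\rho^2}.$$

So $|q''/q|\ge(10^{-3}-C/A)J^2/\rho^2$ on a set of measure at least $\rho$. Fix $A$ large. Then (6) gives $\rho\ge cJ^3\theta^2(\nu/M)^{3/2}$, which proves (7).

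It follows from (7) and Stirling's formula that

$$S=\prod_{j\ge2}(1+|\cot z_j|)\le(C/\gamma)^{2M}.$$

Put $w(x)=q(x)/\sin(x-z_1)$. For real $x$ we have $|\sin(x-z)|\le|\sin z|+|\cos z|$, so $|w(x)|\le S|w(0)|$. Also $|w'(0)|\le S|w(0)|$, whence

$$|w(0)\sin z_1|=|q(0)|,\qquad|w(0)\cos z_1|\le|q'(0)|+S|q(0)|.$$

Thus $\max|q|\le2S^2\{|q(0)|+|q'(0)|\}$. Since $|c_l|\le e^{4M}\max|q|$, the lemma follows. □

The next lemma requires no separation between the given points.

LEMMA 5. *Let $d\ge1$ be an integer with $3d\nu\le1$, and let at most $d$ points of $[-1,1]\times(0,1)$ be given. There is $Q\in\mathscr T_{3d}$, nonnegative at these points, such that $Q-Q_*$ has a zero of order $2d$ at $(0,0)$, $Q$ has a zero of order $2d$ at $(0,1)$, and*

$$\|Q\|\le\{C/(d\nu)\}^{Cd}.$$

PROOF. Regard the distinct given points as nodes of order $2$, and $(0,0)$ and $(0,1)$ as nodes of order $2d$. Let $T_0=[0,1]$. Let $T_{l+1}$ be whichever of the two open middle quarters of $T_l$ contains the times of fewer nodes. Stop at the first interval $T_{l_0}$ that contains none. Call a node *early* or *late* according as its time precedes or follows $T_{l_0}$. If $2M_l$ is the total order of the nodes with times in $T_l$, then $M_l\le3d\,2^{-l}$.

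For $l<l_0$, let $Q_l\in\mathscr T_{M_l}$ agree with $Q_*$ at the early nodes of $T_l$ and with zero at its late nodes, to their respective orders. These are $2M_l$ linear conditions. By (5), a nonzero solution of the homogeneous system would have $2M_l$ real zeros at time zero, which is impossible. So $Q_l$ exists. Put $Q_{l_0}=0$. The function $Q=Q_0$ has all the required properties once its norm is bounded.

Apply Lemma 4 to $Q_l$ to obtain times $t_-$ and $t_+$ in the first and last quarters of $T_{l+1}$, with constant $\Gamma_l=\{C4^l/(M_l\nu)\}^{CM_l}$. We claim that

$$\|Q_l\|\le2M_l\Gamma_l(1+\|Q_{l+1}\|).\tag{8}$$

Suppose not. If $P$ is $Q_*$ or $Q_{l+1}$ and $0\le s\le1$, then $Q_l-sP$ has no multiple real zero at either time $t_\pm$. Consequently $Q_l-Q_*$, $Q_l-Q_{l+1}$ and $Q_l$ are nonzero and have a common number $N_\pm$ of real zeros at time $t_\pm$.

Let $D_-$, $D_0$ and $D_+$ be the total orders of the nodes of $T_l$ with times in $[0,t_-)$, $[t_-,t_+)$ and $[t_+,1]$. The first group is early, the second belongs to $T_{l+1}$, and the third is late. Applying (5) to the three functions in turn gives

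$$N_-\le2M_l-1-D_-,\qquad N_+\le N_--D_0,\qquad D_+\le N_+.$$

This contradicts $D_-+D_0+D_+=2M_l$ and proves (8). Iteration yields

$$\ln(1+\|Q_0\|)\le\sum_{l\ge0}Cd\,2^{-l}\ln\frac{C8^l}{d\nu}\le Cd\ln\frac C{d\nu}.\qquad\square$$

5.2. *A narrow component cannot be hidden.* We now integrate the test function against a mixture.

LEMMA 6. *Fix $0<\varepsilon<1$ and a sequence $r=o(L^2)$. For large $n$ the following holds. If $f\in\mathscr F_r$ has a component $\pi_1\phi_{\sigma_1}(\cdot-\mu_1)$ with $\sigma_1\le L$, and $\psi$ is a normal density with standard deviation at least $n^\varepsilon$, then*

$$\pi_1\le n^\varepsilon\int_{|x-\mu_1|\le n^\varepsilon}|f-\psi|+n^{-2}.$$

PROOF. Translate so that $\mu_1=0$, and define the *size* of $\phi_\sigma(\cdot-\mu)$ as $\max(|\mu|/\sqrt L,\sigma)$. Put

$$\tau=\min(L/\sqrt r,\sqrt L)\to\infty,\qquad d=\lceil9L/(\varepsilon\tau)\rceil,\qquad\nu=1/(32L).$$

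The interval $[L,n^{\varepsilon/2}]$ contains at least $\varepsilon L/(9\tau)$ disjoint intervals $(se^{-2\tau},se^{2\tau})$. As $r\le L^2/\tau^2$, one of them contains the sizes of at most $d$ components of $f$. Rescale so that its $s$ equals one. Call a normal density *inner*, *middle* or *outer* according as its size lies below, in or above this interval. The first component is inner and $\psi$ is outer.

For $Q\in\mathscr T_{3d}$ put $w(x)=e^{-x^2/2}Q(x/(4\sqrt L),0)$. Completing the square gives

$$\int w(x)\phi_\sigma(x-\mu)\,dx=\frac{e^{-z^2/2}}{\sqrt{1+\sigma^2}}\,Q(y,t),\tag{9}$$

where

$$z=\frac{\mu}{\sqrt{1+\sigma^2}},\qquad y=\frac{z}{4\sqrt L\sqrt{1+\sigma^2}},\qquad t=\frac{\sigma^2}{1+\sigma^2}.$$

Take $Q$ from Lemma 5, applied to the points $(y,t)$ of the middle components with $|z|\le4\sqrt L$. For these components (9) is nonnegative. Moreover,

$$\|Q\|\le(C\tau)^{CL/\tau}=n^{o(1)}.$$

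So (9) is at most $n^{-7}$ in modulus for any normal density with $|z|>4\sqrt L$.

An inner density has $|y|\le e^{-\tau}$ and $\sqrt t\le e^{-\tau}$. An outer density with $|z|\le4\sqrt L$ has $4\sqrt{1+\sigma^2}\ge e^{2\tau}$, so $|y|\le e^{-\tau}$ and $\sqrt{1-t}\le e^{-\tau}$. Let $(P,t_0)=(Q-Q_*,0)$ in the first case and $(Q,1)$ in the second. By the heat equation, the entire function

$$\zeta\mapsto P\big(\zeta e^\tau y,\ t_0+\zeta^2e^{2\tau}(t-t_0)\big)$$

vanishes to order $2d$ at zero. It is bounded by $e^{Cd}\|P\|$ on the unit disc. Schwarz's lemma gives

$$|P(y,t)|\le e^{Cd}\|P\|e^{-2\tau d}\le n^{-7}.$$

Thus (9) is nonnegative for inner densities, at least $1/2$ for the first component, and at most $n^{-7}$ in modulus for outer densities. Summing, we obtain

$$\int w\,(f-\psi)\ge\pi_1/2-2n^{-7}.$$

Finally, $|w|\le n^{o(1)}$ everywhere and $|w|\le n^{-7}$ for $|x|>4\sqrt L$. In the original scale the remaining interval lies in $[-n^\varepsilon,n^\varepsilon]$. □

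5.3. *The plateau.* The last lemma completes the proof of Theorem 2, since $\varepsilon$ is arbitrary.

LEMMA 7. *Assume the conditions of Theorem 2(i), and fix $0<\varepsilon<\kappa$. For large $n$ there is $g_0\in\mathscr M_n$ such that, with probability at least $1-1/n$,*

$$\hat m=1\qquad\text{and}\qquad H^2(\phi_h*g_0,\phi_h*\hat g)\ge\tfrac1{36}\,n^{-3\varepsilon}\sqrt{k/n}.$$

PROOF. Put

$$\eta^2=n^{-3\varepsilon}\sqrt{k/n},\qquad s=k/L^2,\qquad b^2=1+1/n,\qquad\sigma_0^2=s^2+b^2,$$

and let $\psi=\phi_{\sigma_0}$. Define $\delta\asymp L^{-1/2}$ by $\eta=\exp\{-2\pi^2s^2b^2/(\delta\sigma_0)^2\}$. Let $g_0$ be the density proportional to

$$\sum_{|j\delta|\le sL}\delta\,\phi_s(j\delta)\,\phi_{1/\sqrt n}(x-j\delta).$$

It has $O(k/\sqrt L)$ components and belongs to $\mathscr M_n$. Poisson summation gives

$$\sum_{j\in\mathbb Z}\delta\,\phi_s(j\delta)\phi_b(x-j\delta)=\psi(x)\{1+v(x)\},\qquad v(x)=2\sum_{l\ge1}\eta^{l^2}\cos(l\xi x),$$

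where $\xi=2\pi s^2/(\delta\sigma_0^2)$. Here $|v|\le3\eta\le1/2$ and $e^{-\xi^2/2}\sim\eta$. Hence, for $\sigma\ge1$,

$$\left|\int v(x)\phi_\sigma(x-\mu)\,dx\right|\le3\eta e^{-\xi^2\sigma^2/2}\le4\eta^2,\tag{10}$$

and this integral is negligible for $\sigma\ge L$. The truncation and normalization in $g_0$ have negligible effect. That is, $g=\phi*g_0$ is at negligible $L_1$ distance from $\psi(1+v)$, and $g\le(1+\epsilon_n)\psi(1+v)\le2\psi$ with $\epsilon_n$ negligible.

Let $f\in\mathscr G_{r+1}$ and write $H=H(f,\psi)$. Then

$$2\int(1+v)\sqrt{f\psi}=\int(1+v)\{f+\psi-(\sqrt f-\sqrt\psi)^2\}\le2+\int v(f+\psi)-\frac{H^2}2.\tag{11}$$

Since $|f-\psi|\le(\sqrt f-\sqrt\psi)^2+2\sqrt\psi\,|\sqrt f-\sqrt\psi|$, its integral over an interval of length $2n^\varepsilon$ is at most $H^2+2H\sqrt{n^\varepsilon/s}$. Apply Lemma 6 to each component of $f$ with $\sigma\le L$. There are at most $L^2$ of them, so (10) gives

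$$\begin{aligned}\int v(f+\psi)&\le4\eta^2L^2n^\varepsilon\big(H^2+2H\sqrt{n^\varepsilon/s}\big)+\frac1n\\&\le\frac{H^2}4+\frac H{\sqrt n}+\frac1n\ \le\ \frac{H^2}2+\frac2n.\end{aligned}$$

With (11), this shows that $2\{\int g\sqrt{f/\psi}-1\}\le3/n$ on $\mathscr G_{r+1}$. By Lemma 3, with probability at least $1-1/n$,

$$K_1-K_{1+j}\le\mathrm{KL}(p,\psi)-K_{1+j}\le\frac{3+C(1+j)L}{n}\le ja\qquad(1\le j\le r).$$

On this event $\hat m=1$.

It remains to bound the distance from $g$ to an arbitrary normal density $\psi_1$. If its standard deviation is at least $L$, then up to negligible terms

$$\int v\,(g-\psi_1)=\int v^2\psi=2\sum_{l\ge1}\eta^{2l^2}.$$

Since $|v|\le3\eta$, it follows that $\|g-\psi_1\|_1\ge\eta/3$. Otherwise $\psi_1$ gives mass at least $1/2$ to an interval of length $2L$, to which $g$ gives mass $o(1)$. In both cases $H(g,\psi_1)\ge\eta/6$. □

**6. Conclusions.** For univariate normal mixtures with free means and variances, in the setting of Theorem 2, stopping at the first small gain halves the exponent of the worst-case risk. Trying $o(\ln^2n)$ further components recovers none of the exponent, and trying $C\ln^2n$ recovers all of it, although the true number of components may be a power of $n$.

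The results concern the best fit at each complexity, not the local optima that an algorithm may return. The upper risk bounds are for the smoothed density. The lower bounds also hold for $H^2(g_0,\hat g)$, because convolution contracts Hellinger distance. The threshold $3/n$ and data-driven bandwidths, which James, Priebe and Marchette use in practice, are covered by Corollary 1 when one bandwidth serves for all $m$, but not by Theorem 2. We have not determined the exponent when $r/\ln^2n$ tends to a small positive constant, or the look-ahead needed for multivariate data.
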